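# Minimax estimation of the interarrival density of a discretely observed renewal process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewal process is observed on $[0,T]$ with step $\Delta\le1$. We estimate its interarrival density, assumed to be bounded, to have a bounded mean and to lie in a Sobolev-Laguerre ball of index $s>0$. When $\Delta\le T^{-a}$ for some $a>0$, we find the exact order of the minimax mean integrated squared error (MISE). For $s\ge1$ it is $T^{-2s/(2s+1)}+\Delta^s$, and the second term becomes $\Delta^{2s}$ if the density vanishes on a fixed interval $[0,\eta)$. A single estimator attains these rates without logarithmic loss, for unknown $\eta$ and for all $s$ up to a prescribed order. For $s\ge1/2$, we characterize the steps that preserve the continuous time rate, and we show that for fixed $\Delta$ the minimax MISE is $(\log T)^{-2s}$ up to powers of $\log\log T$. These results improve those of Comte & Duval (2018) and correct their fixed step theorem.

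## 1. Introduction

### 1.1. Model and observations

Let $(D_i)_{i\ge1}$ be i.i.d. with density $\tau$ on $\mathbb R^+$ and mean $\mu$, and let $T_0\ge0$ be an independent delay. Set
$$T_i=T_0+D_1+\dots+D_i,\qquad R_t=\sum_{i\ge0}\mathbf 1_{T_i\le t}.$$
The law of $T_0$ is either free of $\tau$ (for instance $T_0=0$) or stationary, with density $\mu^{-1}\int_x^\infty\tau$. We estimate $\tau$ from $(R_{j\Delta},\,0\le j\le\lfloor T/\Delta\rfloor)$, where $0<\Delta\le1$. We say that $\tau$ has a *dead zone* of length $\eta$ if it vanishes on $[0,\eta)$. The value $\eta=0$ is allowed.

### 1.2. Earlier work

Likelihood methods for renewal processes were developed by Vardi (1982) and, for count data, by Guédon & Cocozza-Thivent (2003). Duval (2013) treats sampled renewal reward processes, with $\tau$ as a nuisance parameter.

The closest work is Comte & Duval (2018), whose preprint numbering we use. Under exponential moments, their adaptive Laguerre estimators have MISE of order $(T/\log T)^{-2s/(2s+1)}$ in continuous time (Theorem 2) and when $\Delta=O(T^{-7/4})$ (Theorem 3). For larger steps they assume a dead zone longer than $\Delta$ and propose a deconvolution estimator (Theorem 4), with conjectured rate $T^{-s/(s+4.5)}$ for fixed $\Delta$. They leave open both optimality and the removal of the dead zone. We know of no later publication giving rates for this problem.

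Binned i.i.d. samples are well understood; see Hall & Wand (1996), Koo & Kooperberg (2000) and Meister (2007). In that setting, densities with the same bin probabilities are indistinguishable. Here it is the partial sums that are binned, and the dependence between rounding errors carries information at scales below $\Delta$. The i.i.d. lower bounds therefore do not apply.

### 1.3. Main results and organization of the paper

Consider bounded densities with bounded mean, Sobolev-Laguerre index $s>0$ and a dead zone of length $\eta\in[0,1]$. Suppose that the delay has bounded mean and that the constants defining the class are large enough. We prove that, if $\Delta\le T^{-a}$ for some fixed $a>0$, the minimax MISE has exact order
$$T^{-2s/(2s+1)}+\min\Big\{\Big(\frac{\Delta^2}{\eta+\Delta}\Big)^s,\ \Delta^{2s/(s+1)}\Big\}.$$
For $s\ge1$ and no dead zone, the continuous time rate is attainable if and only if $\Delta=O(T^{-2/(2s+1)})$. The upper bound covers every $\Delta\le1$, and the estimator adapts to $\eta$ and to all $s$ up to a prescribed order. For fixed $\Delta$ and $s\ge1/2$, our two bounds differ by a power of $\log\log T$.

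Section 2 sets the context. Section 3 gives the estimators and their risk bounds, and Section 4 the lower bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2. Statistical context

### 2.1. The Laguerre basis and spaces

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and scalar product. Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, be the Laguerre basis of $L^2(\mathbb R^+)$. Let $\Pi_m$ be the orthogonal projection on $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$, and put $|f|_s^2=\sum_kk^s\langle f,\varphi_k\rangle^2$.

For $s,M>0$, $B\ge1$ and $\eta\in[0,1]$, the class $\mathcal T=\mathcal T(s,M,B,\eta)$ consists of the densities such that
$$|\tau|_s^2\le M,\qquad\|\tau\|_\infty\le B,\qquad\mu\le B,\qquad\mathbb E[T_0]\le B,\qquad\tau=0\text{ on }[0,\eta).$$
On this class, $\|\tau\|^2\le B$ and $\|\tau-\Pi_m\tau\|^2\le Mm^{-s}$.

We take $T\ge16$ and write
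$$L=\log T,\qquad r_T=1+\frac{L}{\log(L/\Delta)},\qquad\omega_s(r)=\min\Big\{\Big(\frac{\Delta^2}{(\eta+\Delta)r^2}\Big)^s,\ \Delta^{2s/(s+1)}\Big\}.$$
We fix an integer $q\ge1$, the order of the method, and set $\sigma=s\wedge q$. The constants $c,C$ may change from line to line and never depend on $T$, $\Delta$ or $\eta$.

**Lemma 1.** *(a) For $g\in S_m$ and an integer $p\ge1$, $\int x^p(g^{(p)})^2\le C_pm^p\|g\|^2$. Moreover $\sum_{k<m}\varphi_k^2(x)\le3\sqrt{m/x}$ for $x>0$.*

*(b) Let $p\ge s$ be an even integer, and let $0<A\le2$ and $\lambda\ge1$ satisfy $A\lambda\ge1$. If $f\in H^p(\mathbb R)$ is supported in $[0,KA]$ and $\|f^{(j)}\|\le S\lambda^j$ for $0\le j\le p$, then $|f|_s^2\le C(p,K)S^2(A\lambda^2)^s$.*

Inequalities of this kind are standard (see Comte & Genon-Catalot (2015, 2018)); we include short proofs. They give the following local approximation bound.

**Lemma 2.** *Let $I_k=[k\Delta,(k+q+2)\Delta]$. For $\tau\in\mathcal T$ and every integer $r\ge q+1$,*
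$$\sum_{k\ge0}\ \inf_{\deg P<r}\|\tau-P\|^2_{L^2(I_k)}\le C\omega_\sigma(r),$$
*where $P$ ranges over polynomials and $C$ does not depend on $r$.*

### 2.2. Observation scheme and useful bounds

Define the rounded epochs, their increments and the phases by
$$X_i=\lceil T_i/\Delta\rceil,\qquad Y_i=X_i-X_{i-1},\qquad U_i=T_i/\Delta-X_i+1\in(0,1].$$
Then $D_i/\Delta=Y_i+U_i-U_{i-1}$. With $T'=\Delta\lfloor T/\Delta\rfloor\ge T/2$, the data determine $Y_1,\dots,Y_{n_T}$, where $n_T=R_{T'}-1$. Zero increments, which come from several jumps in one cell, are kept.

Let $\mathcal F_i$ be generated by $T_0,D_1,\dots,D_i$. Given $\mathcal F_{i-1}$ and $U_{i-1}=u$, the pair $(Y_i,U_i)$ has density
$$K_k(u,v)=\Delta\tau(\Delta(k+v-u)),\qquad k\ge0,\ v\in(0,1].$$
Put $\Lambda(y)=(1-|y|)_+$ and $\Lambda_k(x)=\Lambda(x/\Delta-k)$. If $U_0$ is uniform, then so is each $U_i$, and a change of variables gives
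$$\mathbb E[f(D_i)\mathbf 1_{Y_i=k}]=\int f\Lambda_k\tau.\tag{1}$$

**Lemma 3.** *Let $\tau\in\mathcal T$ and $\chi(t)=\mathbb E[e^{\mathrm itD_1/\Delta}]$.*

*(a) There is $\rho=\rho(B)<1$ such that $|\chi(t)|\le\rho$ for $|t|\ge\pi$.*

*(b) Let $\zeta_i=\zeta(Y_i,\dots,Y_{i+\ell-1})$ take values in a Hilbert space, with $\sup_u\mathbb E[\|\zeta_1\|^2\mid U_0=u]\le\mathsf v$. Let $\bar\zeta$ be its mean when $U_0$ is uniform. For every law of $U_0$,*
$$\mathbb E\Big\|\sum_{i=1}^N(\zeta_i-\bar\zeta)\Big\|^2\le C(B)\,\ell N\mathsf v.$$

## 3. Estimators and upper risk bounds

### 3.1. A procedure for small steps

We first invert (1) locally, as in spline quasi-interpolation. Convolution with $\Lambda$ is a bijection on polynomials of degree at most $q$. By Lagrange interpolation, there are therefore polynomials $e_1,\dots,e_{q+1}$ such that
$$P(t)=\sum_{l=1}^{q+1}e_l(t)\int P(y)\Lambda(y-l)\,dy\qquad\text{whenever }\deg P\le q.\tag{2}$$
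For $x\in[k\Delta,(k+1)\Delta)$ and $k\ge0$, let $\psi_j(x)=\Delta^{-1}e_{j-k}(x/\Delta-k)$ if $1\le j-k\le q+1$, and $\psi_j(x)=0$ otherwise. For $N$ a power of two, set
$$f_{1,N}=\frac1N\sum_{i=1}^N\psi_{Y_i},\qquad f_{2,N}=\frac1N\sum_{i=N+1}^{2N}\psi_{Y_i},\qquad E_N=\mathrm{span}\{\Pi_mf_{1,N}:m=1,2,4,\dots,N^2\}.$$
Let $\hat\tau_N$ be the orthogonal projection of $f_{2,N}$ on $E_N$. This step is the linear aggregation of Rigollet & Tsybakov (2007), and it needs no penalty constant.

Let $\hat N$ be the largest power of two with $2\hat N\le n_T$, and put $\hat\tau=\hat\tau_{\hat N}$. If $n_T<2$, put $\hat\tau=0$.

**Proposition 1.** *For $\tau\in\mathcal T$, $\ \mathbb E\|\hat\tau-\tau\|^2\le C\big(T^{-2s/(2s+1)}+\omega_\sigma(1)\big)$.*

### 3.2. A procedure for large steps

To reach scales below $\Delta$, we use the increments on both sides of $Y_i$, which are informative about $U_{i-1}$ and $U_i$. Set
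$$\theta=(\Delta/L)^{q+5},\qquad r=\Big\lfloor\frac{L}{24\log(1/\theta)}\Big\rfloor,\qquad n=\lceil L^2\rceil,\qquad N=\lceil\sqrt T\rceil.\tag{3}$$
With $Z_i=\sum_{1\le|j-i|\le n}Y_j$ and $Z_i'=\sum_{j=i-n+1}^{i+n}Y_j$, define
$$\hat\Gamma_k(t)=\frac1N\sum_{i=n+1}^{n+N}e^{\mathrm itZ_i}\mathbf 1_{Y_i=k},\qquad\hat\Gamma(t)=\frac1N\sum_{i=n+1}^{n+N}e^{\mathrm itZ_i'},\qquad\hat\Phi_k(t)=\frac{\hat\Gamma_k(t)}{\hat\Gamma(t)}\mathbf 1_{|\hat\Gamma(t)|\ge1/4}.$$
For small $t$, this ratio estimates the local Fourier transform
$$\Phi_k(t)=\int e^{\mathrm it(x/\Delta-k)}\Lambda_k(x)\tau(x)\,dx.$$

Let $(P_{k,l})_{0\le l<r}$ be the orthonormal polynomials for the weight $\Lambda$, on $[-1,1]$ if $k\ge1$ and on $[0,1]$ if $k=0$. Define the coefficients $c_{k,l,j}$ by
$$P_{k,l}\Big(\frac{z-1}{\mathrm i\theta}\Big)=\sum_{j<r}c_{k,l,j}z^j.$$
For $x\ge0$, the second estimator is
$$\tilde\tau(x)=\frac1\Delta\sum_{k\ge0}\Lambda_k(x)\sum_{l<r}\hat\alpha_{k,l}P_{k,l}(x/\Delta-k),\qquad\hat\alpha_{k,l}=\mathrm{Re}\sum_{j<r}c_{k,l,j}\hat\Phi_k(j\theta).$$
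If $n_T<N+2n$, put $\tilde\tau=0$.

**Proposition 2.** *If $r\ge q+1$ and $T\ge T_*(B,q)$, then $\mathbb E\|\tilde\tau-\tau\|^2\le C\omega_\sigma(r)$ for $\tau\in\mathcal T$.*

### 3.3. Adaptive risk bound

Let $\tau^\star=\tilde\tau$ if $r\ge q+1$, and $\tau^\star=\hat\tau$ otherwise. This estimator uses only the data, $T$, $\Delta$ and $q$.

**Theorem 1.** *For all $s,M>0$ and $B\ge1$, there are $C$ and $T_*$, depending only on $(s,M,B,q)$, such that for $T\ge T_*$, $\Delta\in(0,1]$ and $\eta\in[0,1]$,*
$$\sup_{\tau\in\mathcal T}\mathbb E\|\tau^\star-\tau\|^2\le C\Big(T^{-2s/(2s+1)}+\omega_{s\wedge q}(r_T)\Big).$$

Already for $q=1$, this gives the rate $T^{-2s/(2s+1)}$ for every $s>0$ as soon as $\Delta\le1/T$. By subsampling, it gives the same rate in continuous time. The logarithmic loss and the exponential moments in the rates of Comte & Duval are thus unnecessary.

## 4. Lower bounds and optimal rates

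### 4.1. Results

Let $\mathcal R(T,\Delta)=\inf_{\check\tau}\sup_{\tau\in\mathcal T}\mathbb E\|\check\tau-\tau\|^2$, where the infimum is over all estimators based on the discrete observations.

**Theorem 2.** *Let $s>0$. Let $M$ and $B$ exceed a constant depending only on $s$, with $B\ge\mathbb E[T_0]$ if the law of $T_0$ is fixed. The following hold for $T$ large enough, uniformly in $\eta\in[0,1]$.*

*(i) For each $a>0$, uniformly in $\Delta\le T^{-a}$,*
$$\mathcal R(T,\Delta)\ge c(s,a)\Big(T^{-2s/(2s+1)}+\omega_s(1)\Big).$$

*(ii) If $s\ge1/2$, then uniformly in $\Delta\le1$,*
$$\mathcal R(T,\Delta)\ge c(s)\Big(T^{-2s/(2s+1)}+\frac{\omega_s(1)}{(\log T\,\log\log T)^{2s}}\Big).$$

*Both bounds remain true if the densities are required to be supported in a suitable compact set depending only on $s$.*

**Corollary 1.** *Let $M$ and $B$ be as in Theorem 2, and let $T\to\infty$.*

*(a) If $\Delta\le T^{-a}$ for a fixed $a>0$, then $\mathcal R(T,\Delta)\asymp T^{-2s/(2s+1)}+\omega_s(1)$. The estimator $\tau^\star$ attains this order for all $s\le q$.*

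*(b) Fix $s\ge1/2$ and $\eta$. For steps $\Delta_T\le1$, we have $\mathcal R(T,\Delta_T)=O(T^{-2s/(2s+1)})$ if and only if $\Delta_T=O(T^{-\beta/(2s+1)})$. Here $\beta=1$ if $\eta>0$, and $\beta=1+(s\wedge1)$ if $\eta=0$.*

*(c) For $s\ge1/2$ and fixed $\Delta$, with or without a dead zone,*
$$c\,(\log T\,\log\log T)^{-2s}\le\mathcal R(T,\Delta)\le C\Big(\frac{\log\log T}{\log T}\Big)^{2s}.$$

### 4.2. A remark on the dead-zone estimator

Theorem 4 of Comte & Duval rests on their Lemma 3, which writes a rounded interarrival time as $D_i$ plus an independent triangular error. Since $\Delta Y_i$ is lattice valued, this independence cannot hold.

Our lower bound shows that their theorem itself fails for fixed $\Delta$. Their deconvolution matrix $\mathbf G_m(\Delta)^{-2}$ is the triangular Toeplitz matrix of the Taylor coefficients of
$$z\mapsto\Big(\frac{\lambda\Delta}{1-e^{-\lambda\Delta}}\Big)^2,\qquad\lambda=\frac{1+z}{1-z}.$$
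Cauchy's estimate on $|z|=1-1/m$ bounds its entries by $O(m^4)$. Taking $m$ to be a small power of $T$ in their oracle inequality would then give a polynomial rate, uniformly over the members of $\mathcal T$ supported in a fixed compact set. This contradicts Theorem 2(ii) with $\Delta<\eta$ and a stationary delay. In particular, no estimator attains the conjectured rate $T^{-s/(s+4.5)}$ when $s\ge1/2$.

## 5. Concluding remarks

For $s\ge1$ and any $\Delta\le1$, Theorems 1 and 2 agree up to a factor $C\log^{4s}(\Delta^{-1}\log T)$. They agree up to a constant when $\Delta$ decreases polynomially. We have not determined the exact order for slower sampling, and in particular the power of $\log\log T$ in Corollary 1(c) remains open. The tuning (3) is chosen to keep the proof short, and we make no claim about the numerical performance of $\tilde\tau$.

## 6. Proofs

### 6.1. Proof of Lemma 1

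(a) Write $g=e^{-x}P$ and expand $P$ in the Laguerre polynomials $L_k^{(j)}(2x)$. The orthogonality relations for these polynomials and their derivatives give
$$\int x^{j+1}(g'+g)^2\le2(m-1)\int x^jg^2.$$
By parts, the left side equals $\int x^{j+1}(g'^2+g^2)-(j+1)\int x^jg^2$. Hence $\int x^{j+1}g'^2\le(2m+j)\int x^jg^2$. Since $S_m$ is stable under differentiation, the first claim follows by iteration.

If $\|g\|=1$, then
$$g(x)^2=-2\int_x^\infty gg'\le2x^{-1/2}\Big(\int y\,g'(y)^2dy\Big)^{1/2}\le3\sqrt{m/x}.$$
The supremum of the left side over such $g$ is $\sum_{k<m}\varphi_k^2(x)$.

(b) The operator $\mathcal Lf=-(xf')'+xf$ satisfies $\mathcal L\varphi_k=(2k+1)\varphi_k$. Integration by parts therefore gives $|f|_p\le\|\mathcal L^{p/2}f\|$. Now $\mathcal L^{p/2}f$ is a fixed combination of terms $x^if^{(j)}$ with $j\le p$ and $(j-p/2)_+\le i\le p/2$. Each term has norm at most
$$CSA^{(j-p/2)_+}\lambda^j\le CS(A\lambda^2)^{p/2}.$$
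Hölder's inequality $|f|_s\le\|f\|^{1-s/p}|f|_p^{s/p}$ concludes. ∎

### 6.2. Proof of Lemma 2

Let $p=q+1$. The Legendre polynomials $(Q_j)$ of an interval $[a,b]$, normalized in $L^2$, have $p$-th derivatives that are orthogonal for the weight $((x-a)(b-x))^p$. For $j\ge p$, the squared norms of these derivatives are $(j+p)!/(j-p)!$. Also $(x-a)(b-x)\le x(b-a)^2/b$ when $0\le a\le x\le b$. For smooth $g$ and $r\ge p$, it follows that
$$\inf_{\deg P<r}\|g-P\|^2_{L^2(a,b)}\le C\Big(\frac{(b-a)^2}{br^2}\Big)^p\int_a^bx^p(g^{(p)})^2.$$

For $A\ge\Delta^2$, define a seminorm by
$$\mathcal N(f)^2=\sum_{k:\,\max I_k\ge A}\ \inf_{\deg P<r}\|f-P\|^2_{L^2(I_k)},$$
and put $\delta=\Delta^2/(Ar^2)$. The intervals $I_k$ have bounded overlap. By Lemma 1(a), $\mathcal N(g)\le C\min\{1,(m\delta)^{p/2}\}\|g\|$ for $g\in S_m$.

Split the Laguerre series of $\tau$ into dyadic blocks. The $l$-th block lies in $S_{2^l}$ and has norm at most $C2^{-l\sigma/2}$. Since $\sigma<p$,
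$$\mathcal N(\tau)\le C\sum_{l\ge0}\min\{1,(2^l\delta)^{p/2}\}2^{-l\sigma/2}\le C\delta^{\sigma/2}.$$

For $A=\eta\vee\Delta$, the density vanishes on the omitted intervals, which gives the first entry of $\omega_\sigma(r)$. For $A=\Delta^{2\sigma/(\sigma+1)}$, the omitted intervals contribute at most $(q+2)B^2A$, and $\delta^\sigma\le A$. This gives the second entry. ∎

### 6.3. Proof of Lemma 3

(a) Write $|\chi(t)|=\mathbb E\cos(\xi D_1-\alpha)$, where $\xi=t/\Delta$ satisfies $|\xi|\ge\pi$, and let $\epsilon=1/(8B^2)$. The points $x\in[0,2B]$ at which $\xi x-\alpha$ is within $\epsilon$ of $2\pi\mathbb Z$ form a set of measure at most $2B\epsilon$. This set has probability at most $1/4$, whereas $\mathbb P(D_1\le2B)\ge1/2$. Thus $\rho=1-(1-\cos\epsilon)/4$ works.

(b) The density of $D_1/\Delta$ modulo one is $w(v)=\Delta\sum_{k\ge0}\tau(\Delta(k+v))$. Define $w_1$ in the same way from $x\tau(x)$, so that $\int_0^1w_1=\mu$. Splitting the sum at $\Delta(k+v)=z$ gives $w\le B(z+1)+w_1/z$ for every $z>0$. Hence $w\le B+2\sqrt{Bw_1}$ and $\|w\|_{L^2(0,1)}\le3B$.

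The Fourier coefficients of $w$ are the numbers $\chi(2\pi j)$. By (a) and Parseval's identity, the density of $U_n$ given $U_0$ is within $3B\rho^{n-1}$ of $1$ in $L^2(0,1)$. For $j\ge i+\ell$, the Markov property then yields
$$\big\|\mathbb E[\zeta_j\mid\mathcal F_{i+\ell-1}]-\bar\zeta\big\|\le C\sqrt{\mathsf v}\,\rho^{j-i-\ell}.$$
So $|\mathbb E\langle\zeta_i-\bar\zeta,\zeta_j-\bar\zeta\rangle|\le C\mathsf v\rho^{(|j-i|-\ell)_+}$ for all $i,j$. Summing over $i$ and $j$ finishes the proof. ∎

### 6.4. Proof of Proposition 1

*Bias.* Let $\tau_\Delta=\sum_j\psi_j\int\Lambda_j\tau$. By (1), this is the mean of $\psi_{Y_1}$ when $U_0$ is uniform. The linear map sending $\tau|_{I_k}$ to the restriction of $\tau_\Delta$ to $[k\Delta,(k+1)\Delta)$ is bounded in $L^2$, uniformly in $k$ and $\Delta$. By (2), it reproduces polynomials of degree at most $q$. Lemma 2 gives $\|\tau-\tau_\Delta\|^2\le C\omega_\sigma(1)$, and in particular $\|\tau_\Delta\|\le C$.

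Fix $N$, and let $m\le N^2$ be the smallest power of two not below $N^{2/(2s+1)}$. Write $\Pi_E$ for the projection on $E_N$. As $\Pi_mf_{1,N}\in E_N$, Pythagoras' theorem gives
$$\begin{aligned}\|\hat\tau_N-\tau\|^2&\le\|\tau-\Pi_mf_{1,N}\|^2+\|\Pi_E(f_{2,N}-\tau)\|^2\\&\le Mm^{-s}+4\|\tau-\tau_\Delta\|^2+2\Xi_N,\end{aligned}\tag{4}$$
where $\Xi_N=\|\Pi_m(f_{1,N}-\tau_\Delta)\|^2+\|\Pi_E(f_{2,N}-\tau_\Delta)\|^2$.

*Variance.* Since $|D_i-\Delta Y_i|<\Delta$, we have for every $f\in L^2(\mathbb R^+)$
$$\langle f,\psi_{Y_i}\rangle^2\le\frac C\Delta\int f^2(x)\mathbf 1_{|x-D_i|\le(q+2)\Delta}\,dx.$$
The function $\bar\tau(x)=\Delta^{-1}\mathbb P(|x-D_1|\le(q+2)\Delta)$ satisfies $\bar\tau\le C$ and $\int_0^\infty(1+x)\bar\tau\le C$. Hence $\int_0^\infty(1+x)x^{-1/2}\bar\tau\le C$. With Lemma 1(a), we obtain for all $m'\ge1$
$$\mathbb E[\langle f,\psi_{Y_i}\rangle^2\mid\mathcal F_{i-1}]\le C\|f\|^2,\qquad\mathbb E[(1+D_i)\|\Pi_{m'}\psi_{Y_i}\|^2\mid\mathcal F_{i-1}]\le C\sqrt{m'}.\tag{5}$$

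We claim that, for each $W\in\{1,T_0,D_1,D_2,\dots\}$,
$$\mathbb E[W\Xi_N]\le C\,\frac{\sqrt m+\log(2N)}N\le CN^{-2s/(2s+1)}.\tag{6}$$
The space $E_N$ is $\mathcal F_N$-measurable and has dimension at most $1+2\log_2N$. For $W=1$ or $W=T_0$, apply Lemma 3(b) and (5), conditionally on $\mathcal F_0$ for the first sum in $\Xi_N$ and on $\mathcal F_N$ for the second.

For $W=D_t$, split each sum into the indices $i<t$, $i>t$ and $i=t$, where present.

- The part $i<t$ is independent of $D_t$, and is bounded as above.
- The part $i>t$ is bounded in the same way after also conditioning on $\mathcal F_t$.
- By (5), the term $i=t$ contributes at most $C\sqrt m/N^2$ in the first sum. It contributes at most $CN/N^2$ in the second, because $E_N\subset S_{N^2}$.

This proves (6).

*Random sample size.* On $\{\hat N=N\}$ we have $T_{4N}>T/2$, so $\mathbf 1_{\hat N=N}\le\min(1,2T_{4N}/T)$. By (6),
$$\mathbb E\big[\mathbf 1_{\hat N=N}(Mm^{-s}+2\Xi_N)\big]\le C\min(1,N/T)\,N^{-2s/(2s+1)}.$$
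The sum of these bounds over powers of two is at most $CT^{-2s/(2s+1)}$. Finally, $\mathbb P(n_T<2)\le6B/T$, and on this event the loss is at most $B$. Together with (4), this proves the result. ∎

### 6.5. Proof of Proposition 2

The event $n_T<N+2n$ has probability at most $2(N+2n+1)B/T$, so it contributes at most $CT^{-1/2}$ to the risk. We may therefore study the estimator computed from $Y_1,\dots,Y_{N+2n}$.

*Step 1: the ratio.* Let $0\le t\le r\theta$, and suppose first that $U_0$ is uniform. Expand $e^{-\mathrm itu}=\sum_j\gamma_je^{2\pi\mathrm iju}$ in $L^2(0,1)$, where $\sum_j|\gamma_j|^2=1$.

With $S=(T_{i+n}-T_i)/\Delta$, we have $X_{i+n}-X_i=S+U_i-U_{i+n}$ and $U_{i+n}\equiv U_i+S$ modulo one. Therefore, in $L^2(0,1)$,
$$\mathbb E[e^{\mathrm it(X_{i+n}-X_i)}\mid U_i=v]=e^{\mathrm itv}\sum_j\gamma_je^{2\pi\mathrm ijv}\chi(t+2\pi j)^n.\tag{7}$$
Since $U_{i-1}$ is uniform and independent of $D_1,\dots,D_{i-1}$, we get in the same way
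$$\mathbb E[e^{\mathrm it(X_{i-1}-X_{i-n-1})}\mid U_{i-1}=u]=e^{-\mathrm itu}\sum_j\bar\gamma_je^{-2\pi\mathrm iju}\chi(t+2\pi j)^n.\tag{8}$$
In each series, the terms $j\ne0$ have total $L^2$ norm at most $\rho^n$, by Lemma 3(a). Both the full series and its term $j=0$ are bounded by one.

By the Markov property, $\Gamma_k(t):=\mathbb E[e^{\mathrm itZ_i}\mathbf 1_{Y_i=k}]$ is the integral of the product of (7) and (8) against $K_k(u,v)\,du\,dv$. The kernel $\sum_kK_k$ has uniform marginals. With $\kappa=|\gamma_0|^2\chi(t)^{2n}$, we deduce
$$\sum_k|\Gamma_k(t)-\kappa\Phi_k(t)|\le2\rho^n.$$
Integrating (7), with $2n$ in place of $n$, gives $|\mathbb Ee^{\mathrm itZ_i'}-\kappa|\le\rho^{2n}$.

As $r\le L$, we have $|\chi(t)^{2n}-1|\le2nBr\theta/\Delta\le4B/L$. Also $|\gamma_0-1|\le t$. Hence $|\kappa|\ge1/2$ for large $T$. Since $\|\Phi(t)\|_{\ell^2}\le1$, considering separately the cases $|\hat\Gamma(t)|\ge1/4$ and $|\hat\Gamma(t)|<1/4$ gives
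$$\|\hat\Phi(t)-\Phi(t)\|_{\ell^2}\le4\big\|(\hat\Gamma_k(t)-\kappa\Phi_k(t))_k\big\|_{\ell^2}+4|\hat\Gamma(t)-\kappa|.$$
Apply Lemma 3(b) with $\ell=2n+1$ and $\mathsf v=1$. For any law of $U_0$, we obtain
$$\mathbb E\|\hat\Phi(t)-\Phi(t)\|_{\ell^2}^2\le C(n/N+\rho^{2n})\le CT^{-1/3}.\tag{9}$$

*Step 2: the polynomials.* Let $P=P_{k,l}$, and take sup norms on its interval. Markov's inequality for polynomials gives $\|P^{(j)}\|_\infty\le(2r^2)^j\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4r^2)$, whose $\Lambda$-mass is at least $cr^{-4}$. Thus $\|P\|_\infty\le Cr^2$.

We have $4r^2\theta\le1$. Taylor's formula then gives, for $y$ in the interval,
$$\Big|P\Big(\frac{e^{\mathrm i\theta y}-1}{\mathrm i\theta}\Big)-P(y)\Big|\le(e^{r^2\theta}-1)\|P\|_\infty\le Cr^4\theta,$$
and also
$$\sup_{|z|\le2/\theta}|P(z)|\le C(4r^2/\theta)^r\le C\theta^{-2r}.$$
By Parseval's identity on the unit circle, $\sum_j|c_{k,l,j}|^2\le C\theta^{-4r}$.

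Let $\alpha_{k,l}=\int P_{k,l}(x/\Delta-k)\Lambda_k(x)\tau(x)\,dx$. The bounds above, (9) and $\sum_k\int\Lambda_k\tau=1$ imply
$$\sum_{k,l}\mathbb E(\hat\alpha_{k,l}-\alpha_{k,l})^2\le C\big(r^9\theta^2+r^2\theta^{-4r}T^{-1/3}\big)\le CL^9\theta^2.$$
The last step uses $\theta^{-4r}\le T^{1/6}$ and $T^{-1/6}\le\theta^2$, which both follow from (3) and $r\ge1$.

*Step 3: the risk.* The polynomial $\Delta^{-1}\sum_l\alpha_{k,l}P_{k,l}(x/\Delta-k)$ is the projection of $\tau$ on polynomials of degree less than $r$ in $L^2(\mathbb R^+,\Lambda_kdx)$. The support of $\Lambda_k$ in $\mathbb R^+$ lies in $I_{(k-1)_+}$, and $\sum_{k\ge0}\Lambda_k=1$ on $\mathbb R^+$. Convexity, Pythagoras' theorem and Lemma 2 give
$$\mathbb E\|\tilde\tau-\tau\|^2\le C\big(\omega_\sigma(r)+\Delta^{-1}L^9\theta^2+T^{-1/2}\big).$$
The last two terms are at most $C(\Delta/L)^{2q}\le C\omega_\sigma(r)$. ∎

### 6.6. Proof of Theorem 1

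By (3), $r_T\le1+24(q+5)(r+1)$. If $r\le q$, then $\omega_\sigma(1)\le C\omega_\sigma(r_T)$ and Proposition 1 applies. Otherwise $\omega_\sigma(r)\le C\omega_\sigma(r_T)$ and Proposition 2 applies. ∎

### 6.7. Proof of Theorem 2

It suffices to obtain the two terms separately. We write $\mathrm{TV}$ for the total variation distance.

#### 6.7.1. The term $T^{-2s/(2s+1)}$

This part is classical; see Belomestny et al. (2016) for lower bounds on Sobolev-Laguerre balls with i.i.d. data. Take a smooth density $f_0$ supported in $[2,5]$ and equal to $1/2$ on $[3,4]$. Take a smooth $\phi\ne0$ supported in $[0,1]$, with $\int\phi=\int x\phi=0$. For $N=\lceil T^{1/(2s+1)}\rceil$ and $\epsilon\in\{0,1\}^N$, set
$$\tau_\epsilon(x)=f_0(x)+c_0N^{-s}\sum_{j=0}^{N-1}\epsilon_j\phi(N(x-3)-j).$$
For small $c_0$, these densities belong to $\mathcal T$ by Lemma 1(b).

The data are a function of $T_0,D_1,\dots,D_{\lceil T\rceil}$. Neighbouring densities have $\chi^2$ divergence at most $Cc_0^2/T$, and their delay laws are within $Cc_0$ in total variation. For small $c_0$, the corresponding data laws are thus within $1/2$.

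By Assouad's lemma (Tsybakov (2009), Theorem 2.12), any estimator of $\epsilon$ has maximal expected Hamming loss at least $N/4$. Hence $\mathcal R(T,\Delta)\ge cN\cdot N^{-2s-1}\ge cT^{-2s/(2s+1)}$.

#### 6.7.2. A perturbation concentrated at one point

For the second term we perturb a spline, with opposite signs, at the midpoints of grid cells. Let $p=2\lceil s\rceil+2$ and
$$\vartheta=\tfrac12\Delta^{s/(s+1)},\qquad\ell_0=\Big\lceil\frac{2L}{\log(1/\vartheta)}\Big\rceil,\qquad d=(p+1)\ell_0+2.$$
Put $J=1$ in case (i), and $J=L\log L$ in case (ii). Write $|y|_{\mathbb Z}$ for the distance from $y$ to $\mathbb Z$. Write $g^{[l]}$ for the $l$-fold primitive of $g$ from $-\infty$, with $g^{[0]}=g$.

**Lemma 4.** *For large $T$, there is a smooth even function $g$, supported in $[-1,1]$, such that*
$$\int g=0,\qquad\|g\|\ge c,\qquad\|g\|_\infty\le CJ^s,\qquad\|g^{(j)}\|\le CJ^j\quad(0\le j\le p),$$
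*and*
$$|g^{[l]}(y)|\le CJ^s\vartheta^{-1}T^{-4|y|_{\mathbb Z}}\qquad(|y|\le3,\ 0\le l\le d).\tag{10}$$
*The constants depend only on $s$, and on $a$ in case (i).*

*Proof.* In case (i), $d$ is at most an integer $d_0=d_0(s,a)$. Let $w=\min\{1/2,as/(4s+4)\}$. Take for $g$ the derivative of order $2d_0$ of a fixed nonzero even smooth function supported in $[-w,w]$. The primitives in (10) are then bounded and supported in $[-w,w]$. Since $T^{4w}\le\vartheta^{-1}$, (10) follows.

In case (ii), $d\le CL$ and $\sqrt J\le J^s$. Let $g_0$ be the real even function with Fourier transform
$$G(\xi)=J^{-1/2}\tanh^{2d}\Big(\frac\xi{8L}\Big)e^{-\xi^2/J^2}.$$
On $[4J,5J]$, the middle factor is at least $(1-2/L)^{2d}\ge c$. Plancherel's identity therefore gives $\|g_0\|\ge c$ and $\|g_0^{(j)}\|\le CJ^j$. Also $\int g_0=0$.

For $l\le d$, the Fourier transform of $g_0^{[l]}$ is $G(\xi)/(\mathrm i\xi)^l$. This function is holomorphic on the strip $|\mathrm{Im}\,\xi|\le4L$, where $|\tanh(\xi/8L)|\le1$. Shifting the inversion integral to either edge of the strip, where $|\xi|\ge1$, gives
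$$|g_0^{[l]}(y)|\le C\sqrt J\,T^{-4|y|},$$
with $C$ independent of $l$.

Fix a smooth even cutoff $\phi_0\ge0$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Set
$$g=\phi_0g_0-\phi_0\,\frac{\int\phi_0g_0}{\int\phi_0}.$$
Since $\int g_0=0$, we have $|g-g_0|(y)\le C\sqrt J\,T^{-2}e^{-2|y|}$. Using $x^{l-1}/(l-1)!\le e^x$, we see that all primitives of $g-g_0$ are bounded on $[-3,3]$ by $C\sqrt J\,T^{-2}$, uniformly in their order. As $|y|_{\mathbb Z}\le\min(|y|,1/2)$, this proves (10). The other properties pass from $g_0$ to $g$ for large $T$. ∎

#### 6.7.3. The two densities

Let $b$ be the density of a sum of $p+1$ independent uniform variables on $[0,1]$. It is a $C^{p-1}$ spline of degree $p$ with integer knots, positive on $(0,p+1)$. Its centre $y_0=(p+1)/2$ is a half-integer.

Put $A=\max(\eta+\Delta,\Delta^{2s/(s+1)})\le2$, so that
$$\omega:=\omega_s(1)=(\Delta^2/A)^s\le\Delta^{2s/(s+1)}\le A.$$
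For a small $\varepsilon=\varepsilon(s)>0$, define
$$\nu=\lceil A/\Delta\rceil,\qquad\alpha=\varepsilon\Delta\sqrt{\omega/A},\qquad n=\lceil1/(\varepsilon\Delta)\rceil,\qquad k_j=\lceil\eta/\Delta\rceil+(p+1)j.$$
These quantities satisfy
$$\alpha\nu+1/n\le8\varepsilon\vartheta.\tag{11}$$
Let $t_0(y)=(1-\alpha\nu)n^{-1}b(y/n-2)$, and define $\tau_\pm(x)=\Delta^{-1}t_\pm(x/\Delta)$, where
$$t_\pm(y)=t_0(y)+\alpha\sum_{j=0}^{\nu-1}\Big(b(y-k_j)\pm c_1J^{-s}g(y-k_j-y_0)\Big).$$

Choose $c_1$ small enough that $c_1J^{-s}|g(\cdot-y_0)|\le b$ and $c_1\|g^{(j)}\|\le J^j$ for $j\le p$. Then $\tau_\pm$ are densities, bounded by $3\varepsilon$ and supported in $[\eta,C(s)]$.

We apply Lemma 1(b) to their three components. The one coming from $t_0$ is a dilation of a fixed spline by $n\Delta\in[1/\varepsilon,2/\varepsilon]$, so its $|\cdot|_s$ seminorm is at most $C(s)$. The other two are supported in $[0,CA]$. For them, the lemma applies with $(S^2,\lambda)=(C\omega,1/\Delta)$ and $(C\omega J^{-2s},J/\Delta)$ respectively, and both bounds equal $C(s)$. Thus $\tau_\pm\in\mathcal T$. Moreover
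$$\|\tau_+-\tau_-\|^2=4c_1^2J^{-2s}\alpha^2\nu\Delta^{-1}\|g\|^2\ge c\,\omega J^{-2s}.$$

Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives
$$\mathcal R(T,\Delta)\ge\tfrac18\|\tau_+-\tau_-\|^2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big),$$
where $\mathbb P_\pm$ are the data laws. It remains to prove that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

#### 6.7.4. Reduction to one block

We use the splitting technique of Nummelin (1978). The transition kernels are $K_k^\pm(u,v)=t_\pm(k+v-u)$. They are bounded below by
$$\pi_k=\min_{|y-k|\le1}t_0(y).$$
The function $t_0$ is $Cn^{-2}$-Lipschitz, and its support has length $(p+1)n$. By (11), for small $\varepsilon$,
$$1-\sum_k\pi_k\le\alpha\nu+C/n\le\vartheta.$$

Generate each step either as a *marked* step, with subdensity $\pi_k$, or as an unmarked step, with subdensity $\tilde K_k^\pm=K_k^\pm-\pi_k$. After a marked step, the phase is uniform and independent of $X_0$ and of all increments and marks so far. Cut the sequence $(Y_i)$ after each marked step, and attach $X_0$ to the first block. The blocks are then independent, and all but the first have a common law $\mathbb Q_\pm$.

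A marked step has $\Delta Y_i\ge2$, so the first $\lceil T\rceil$ blocks determine the data.

We couple the two first blocks. The densities $\tau_\pm$ have the same mean, which is at least one. Their distribution functions differ by at most $2\alpha$, and only on $\nu$ intervals of length $2\Delta$. The delay laws are therefore equal or, in the stationary case, within $2\alpha\nu$ in total variation. While the two chains agree, the next step and its mark can be coupled with failure probability at most $\frac12\int|t_+-t_-|\le\alpha\nu$. The first block has mean length at most two. Consequently
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le4\alpha\nu+T\,\mathrm{TV}(\mathbb Q_+,\mathbb Q_-).\tag{12}$$

#### 6.7.5. Cancellation within a block

Compose kernels on $[0,1]^2$ by $(KK')(u,v)=\int_0^1K(u,w)K'(w,v)\,dw$. Let $V(u,v)=\mathbf 1_{u\le v}$. For $j\ge1$ we have
$$V^j(u,v)=\mathbf 1_{u\le v}\frac{(v-u)^{j-1}}{(j-1)!}\in[0,1],$$
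and $V^0$ denotes the identity. A block with unmarked increments $j_1,\dots,j_\ell$ and marked increment $k$ has probability
$$\mathbb Q_\pm(j_1,\dots,j_\ell,k)=\pi_k\,\big(V\tilde K^\pm_{j_1}\cdots\tilde K^\pm_{j_\ell}V\big)(0,1).\tag{13}$$

On $[k-1,k+1]$, the spline $(t_++t_-)/2$ is a polynomial plus a multiple of $(y-k)_+^p$. Hence
$$\tilde K_k^\pm(u,v)=\sum_{0\le i,j\le p}f_{kij}V^{i+1}(u,1)V^{j+1}(0,v)+\beta_kV^{p+1}(u,v)\pm H_k(u,v),\tag{14}$$
where $H_k(u,v)=\frac12(t_+-t_-)(k+v-u)$.

The component $t_0-\pi_k$ gives coefficients of size $O(n^{-2})$ for $O(n)$ values of $k$. The translates of $b$ give coefficients of size $O(\alpha)$ for $O(\nu)$ values of $k$. For small $\varepsilon$, therefore,
$$\sum_k\Big(|\beta_k|+\sum_{i,j}|f_{kij}|\Big)\le C(1/n+\alpha\nu)\le\tfrac14.\tag{15}$$

Put $h=\alpha c_1J^{-s}g$. The centres of the perturbations are half-integers at least five apart. So at most $4\nu$ kernels $H_k$ are nonzero, and each of these has the form $h(z+v-u)$ with $z\in\{\pm\frac12,\pm\frac32\}$. By (10) and (11), after decreasing $c_1$, there is $\gamma$ such that
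$$|h^{[l]}(y)|\le\gamma T^{-4|y|_{\mathbb Z}}\quad(|y|\le3,\ l\le d),\qquad4\nu\cdot14\gamma\le\tfrac14.\tag{16}$$

**Lemma 5.** *Let $W=V^{i_0}H_{j_1}V^{i_1}\cdots H_{j_m}V^{i_m}$, with $i_0,i_m\ge1$ and $i_0+\dots+i_m\le d$. Then $|W(0,1)|\le\gamma^m$. If $m$ is odd, then also $|W(0,1)|\le(14\gamma)^mT^{-2}$.*

*Proof.* The first bound follows from $|H_k|\le\gamma$ and $0\le V^j\le1$.

For the second, put $\varsigma(u,v)=\frac12-|u|_{\mathbb Z}-|v|_{\mathbb Z}$. Taylor's formula gives, for $i,j\ge1$,
$$\int_0^1f(x+v')V^j(v',v)\,dv'=f^{[j]}(x+v)-\sum_{l<j}f^{[j-l]}(x)\frac{v^l}{l!},$$
$$\int_0^1V^i(u,u')f(x-u')\,du'=f^{[i]}(x-u)-\sum_{l<i}f^{[i-l]}(x-1)\frac{(1-u)^l}{l!}.$$
Thus, for $i,j\ge0$, $(V^iH_kV^j)(u,v)$ is a combination of values $h^{[l]}(z+v^*-u^*)$, with $l\le i+j$, $u^*\in\{u,1\}$ and $v^*\in\{v,0\}$. The absolute values of the coefficients sum to at most $(1+e)^2<14$.

Since $z$ is a half-integer, the triangle inequality gives both
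$$|z+v^*-u^*|_{\mathbb Z}\ge\varsigma(u,v)\qquad\text{and}\qquad|z+v-u|_{\mathbb Z}\ge-\varsigma(u,v).$$
By (16), for $i+j\le d$,
$$|(V^iH_kV^j)(u,v)|\le14\gamma\,T^{-4\varsigma(u,v)},\qquad|H_k(u,v)|\le\gamma\,T^{4\varsigma(u,v)}.$$

For odd $m$, group the factors as
$$W=(V^{i_0}H_{j_1}V^{i_1})\,H_{j_2}\,(V^{i_2}H_{j_3}V^{i_3})\,H_{j_4}\cdots(V^{i_{m-1}}H_{j_m}V^{i_m}),$$
and apply the two bounds alternately. Along any path $u_0=0,u_1,\dots,u_m=1$, the exponents telescope:
$$\sum_{l=1}^m(-1)^{l-1}\varsigma(u_{l-1},u_l)=\tfrac12-|u_0|_{\mathbb Z}-|u_m|_{\mathbb Z}=\tfrac12.$$
Integrating over $u_1,\dots,u_{m-1}$ proves the claim. ∎

Now let $\ell\le\ell_0$, and expand (13) using (14). Each rank-one kernel $V^{i+1}(u,1)V^{j+1}(0,v)$ splits the integral into two factors. Every term of the expansion is thus a product of coefficients and of numbers $W(0,1)$ as in Lemma 5. In each such $W$, the total power of $V$ is at most $(p+1)\ell+2\le d$.

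Terms with an even number of kernels $H_k$ cancel in $\mathbb Q_+-\mathbb Q_-$. In every other term, at least one factor $W$ contains an odd number of them. Lemma 5, (15) and (16) therefore give
$$\sum_{j_1,\dots,j_\ell,k}|\mathbb Q_+-\mathbb Q_-|(j_1,\dots,j_\ell,k)\le2T^{-2}\big(\tfrac14+\tfrac14\big)^\ell.$$
Under either law, blocks with $\ell>\ell_0$ have probability at most $\vartheta^{\ell_0}\le T^{-2}$. Hence $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le3T^{-2}$.

By (11) and (12), $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le16\varepsilon+3/T\le1/2$. We conclude that $\mathcal R(T,\Delta)\ge c\,\omega J^{-2s}$, which proves (i) and (ii). ∎

### 6.8. Proof of Corollary 1

Parts (a) and (c), and the sufficiency in (b), follow from Theorem 1 with $q\ge s$ and from Theorem 2.

For the necessity in (b), suppose that $\mathcal R(T,\Delta_T)=O(T^{-2s/(2s+1)})$. Since $\omega_s(1)\ge(\Delta_T^2/2)^s$, Theorem 2(ii) forces $\Delta_T\le T^{-1/(4s+2)}$ for large $T$. Theorem 2(i) then gives $\omega_s(1)=O(T^{-2s/(2s+1)})$. For fixed $\eta$ we have $\omega_s(1)\asymp\Delta_T^{2s/\beta}$, and the claim follows. ∎
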